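# CRITERIA AND RATES FOR THE CONVERGENCE OF PRIMAL OVERLAPPING SUBSPACE CORRECTION METHODS TO GLOBAL MINIMIZERS IN IMAGE PROCESSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential and parallel subspace correction methods of Hintermüller and Langer, for energies with a regularizer of linear growth and a combined $L^1/L^2$ data term, are studied in $BV$ for two overlapping subdomains. If the integrand of the regularizer is differentiable and the $L^1$-term acts pointwise, the energies converge to the global minimum. If, moreover, the integrand has a Lipschitz gradient and the $L^2$-term is strongly convex, the convergence is linear, with a mesh-independent rate after discretization. For denoising with such integrands the optimal contraction factor of the sequential method is found. For total variation denoising of bounded data on a box in dimensions $2$ to $7$, with the $L^2$-term present, the iterates converge uniformly from every bounded initial guess. Under a non-degeneracy condition on the $L^1$-term, the limit is always the global minimizer if and only if each facet of the minimizer lies in one subdomain. A variant with vanishing smoothing converges in energy for every coercive functional of the class.

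**Key words.** subspace correction, overlapping domain decomposition, total variation minimization, functionals of linear growth, combined $L^1/L^2$ data-fidelity, convergence analysis

**AMS subject classifications.** 65K10, 65N55, 49M27, 49Q20, 68U10

## 1. Introduction

Subspace correction replaces a large minimization problem by a sequence of smaller ones. For a smooth convex energy, a point that cannot be improved in any of the subspaces is a global minimizer. This remains true if a non-smooth term is added that splits additively over the subspaces [24]. Without additivity the iteration can stop at a wrong point.

In image restoration this difficulty comes from the total variation (TV) and from other regularizers of linear growth, which charge jumps across the interfaces of a domain decomposition. Methods that minimize such energies directly over subdomains go back to [7, 6]. Hintermüller and Langer [10] treated the larger class (2.1) below. Their main result [10, Theorem 4.10] concerns the discrete problem with $\alpha_2>0$. It states that an accumulation point $u^{(\infty)}$ of the iterates is a minimizer or satisfies

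$$\|u^{(\infty)}-u^*\|\le \|\hat\eta\|/\varepsilon . \tag{1.1}$$

Here $u^*$ is a minimizer, $\hat\eta$ is a Lagrange multiplier of a subspace constraint, and $\varepsilon>0$ is explicit if the $L^2$-term is strongly convex. The estimate does not tell when $\hat\eta$ vanishes. Convergence to a global minimizer, in function space and for $d>1$, is left open in [10, Section 6].

Counterexamples [16, 14] have since shown that primal methods of this kind can fail, and later research has mostly decomposed the dual problem, whose constraint is pointwise. This gives convergent non-overlapping [11, 16, 17] and overlapping [5, 15, 9] methods. For overlapping splittings the dual energy is known to converge at the rate $O(1/n)$ [5, 9], and linearly down to a threshold that depends on the overlap [21]. Primal methods have also been applied to smoothed total variation [25]. The general theory of subspace correction [23, 20, 22] obtains explicit rates from stable decompositions. A smoothed discrete total variation, however, has a gradient with $\ell^2$-Lipschitz constant of order $h^{-2}$, so bounds based on this constant deteriorate with the mesh size $h$. In $BV$ the functional is not differentiable at all.

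In this paper we return to the algorithms of [10] for two subdomains with overlap $\delta>0$ and prove the following.

1. Suppose that the integrand of the regularizer is differentiable and the operator in the $L^1$-term is a multiplication. Then both algorithms converge in energy to the global minimum, in $BV$ and on the grid, so that the right-hand side of (1.1) can be replaced by zero. For integrands with $L$-Lipschitz gradient the rate is $O(1/n)$, and it is linear and mesh-independent if the $L^2$-term is strongly convex (Theorem 4.3). Every non-differentiable integrand admits a counterexample (Example 2.1).
2. For denoising in $BV$ with an $L$-Lipschitz gradient and $\alpha_2>0$, each sequential sweep after the first reduces the energy error at least by the factor $\cosh^{-4}(\delta\sqrt{2\alpha_2/L})$. This factor is optimal (Theorem 4.4).
3. With a decreasing smoothing parameter, the algorithms converge in energy for every coercive functional (2.1), including TV, $\alpha_2=0$, and non-local operators (Theorem 4.5).
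4. For TV denoising of bounded data in $BV$ on a box, with $2\le d\le7$ and $\alpha_2>0$, the unmodified iterates converge uniformly from bounded initial guesses (Theorem 5.5). Under a non-degeneracy condition, which is void for the $L^2$-TV model, we give a necessary and sufficient condition for the limit to be $u^*$: no facet of $u^*$ may reach across the overlap (Theorem 5.6). Facets are certain pieces of the sets on which $u^*$ is constant.

The first three results rest on joining local optimality conditions by a partition of unity, a device used for the dual problem in [5, 9]. We control the resulting error by the difference of the local fluxes, which in turn is controlled by the energy decrease. No ellipticity is needed. The last result combines the level set formulation of TV denoising [3, 4] with the regularity theory of almost minimal boundaries [18].

Section 2 states the problem and the algorithms, and Section 3 fixes notation. Section 4 contains the convergence estimates, and Section 5 treats TV denoising. A geometric proposition is proved in the appendix.

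## 2. Problem Statement

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. As in [10] we minimize over $L^2(\Omega)$ the functional

$$J(u)=\alpha_1\|T_1u-g_1\|_{L^1(\Omega)}+\alpha_2\|T_2u-g_2\|^2_{L^2(\Omega)}+\varphi(|Du|)(\Omega), \tag{2.1}$$

where $T_i$ are bounded linear operators on $L^2(\Omega)$, $g_i\in L^2(\Omega)$, and $\alpha_i\ge0$. The function $\varphi$ is convex and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $|\varphi(t)-ct|$ bounded for some $c>0$. Hence $f(z):=\varphi(|z|)$ is convex and $c$-Lipschitz on $\mathbb R^d$. For $u\in X:=BV(\Omega)\cap L^2(\Omega)$ with $Du=\nabla u\,dx+D^su$ one has [1]

$$\varphi(|Du|)(\Omega)=\int_\Omega f(\nabla u)\,dx+c\,|D^su|(\Omega),$$

and $J=\infty$ outside $X$.

We assume throughout that $J$ is coercive, that is, its sublevel sets are bounded in $L^2(\Omega)$. Being convex and lower semicontinuous, $J$ then has a minimizer on every closed affine subspace that meets $X$. We denote a global minimizer by $u^*$. Some statements use the assumption

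$(A_\sigma)$ $\ \alpha_2>0$ and $T_2^*T_2\ge\sigma I$ for some $\sigma>0$.

Under $(A_\sigma)$, if $v$ minimizes $J$ on an affine subspace containing $u$, then

$$\alpha_2\sigma\|u-v\|_{L^2(\Omega)}^2\le J(u)-J(v). \tag{2.2}$$

### 2.1. Subspace Correction Approach

Let $\Omega=\Omega_1\cup\Omega_2$ with open proper subsets $\Omega_i$ such that

$$\delta:=\operatorname{dist}(\Omega\setminus\Omega_1,\Omega\setminus\Omega_2)>0 .$$

The $\Omega_i$ need not be connected, so two-colored decompositions into many strips are included. Let $V_i$ consist of the functions in $L^2(\Omega)$ that vanish a.e. outside $\Omega_i$, and let $S_iu$ be any minimizer of $J$ on $u+V_i$. For $u^{(0)}\in X$, the sequential and parallel algorithms [10, (2.2), (2.3)] read

$$u^{(n+1)}=S_2S_1u^{(n)}, \tag{2.3}$$

$$u^{(n+1)}=\tfrac12\big(S_1u^{(n)}+S_2u^{(n)}\big). \tag{2.4}$$

Both decrease the energy, the second by convexity. We write

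$$e_n=J(u^{(n)})-J(u^*),\qquad D_n=e_n-e_{n+1},$$

and note that $D_n\to0$. We call $u$ a *fixed point* if it minimizes $J$ on both $u+V_1$ and $u+V_2$. Any kink of $f$ can produce fixed points that are not minimizers.

**Example 2.1.** Let $f$ be non-differentiable and put $\varphi_1(t)=\varphi(|t|)$. Then there are $t_0\ge0$ and $0\le m_1<m_2$ with $m_1,m_2\in\partial\varphi_1(t_0)$. Take $\alpha_1=0$, $\alpha_2>0$, $T_2=I$, $\Omega=(0,1)^d$, $\Omega_1=\{x_1<b\}$, and $\Omega_2=\{x_1>a\}$, with any $0<a<b<1$. Put

$$q_1=m_1\min\{x_1/a,1\},\qquad q_2=m_2\min\{(1-x_1)/(1-b),1\}.$$

Since $\partial\varphi_1([0,t_0])\supset[0,m_2]$, there is a Lipschitz function $u=u(x_1)$ with $u'=t_0$ on $(a,b)$ and $q_i\in\partial\varphi_1(u')$ on $\Omega_i$. Define $g_2$ by $2\alpha_2(u-g_2)=q_i'$ on $\Omega_i$. This is consistent, because both derivatives vanish on the overlap. For $w\in V_i\cap X$, convexity and integration by parts give

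$$J(u+w)-J(u)\ge\int_\Omega q_i\,D_1w+\int_\Omega q_i'w\,dx=0 .$$

Thus $u$ is a fixed point. But $2\alpha_2\int_\Omega(u-g_2)\,dx=m_1-m_2\neq0$, so adding a suitable constant to $u$ lowers $J$.

## 3. Notations and Basic Definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$. Except for Theorem 4.4, Section 4 also covers the discrete setting of [10]. There $\Omega$ is a rectangular grid of mesh size $h$, integrals are sums weighted by $h^d$, and $D^su=0$. The $k$-th component of $\nabla u(x)$ is $(u(x+h\mathbf e_k)-u(x))/h$ if $x+h\mathbf e_k\in\Omega$, and zero otherwise. Non-overlapping splittings of the grid correspond to $\delta=h$.

For a bounded vector field $p$ and a Lipschitz function $\theta$ we set $[p,\theta]=p\cdot\nabla\theta$ in the continuous setting. On the grid we set

$$[p,\theta](x)=\sum_{k:\ x-h\mathbf e_k\in\Omega}\big(p^k(\nabla\theta)^k\big)(x-h\mathbf e_k).$$

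The discrete product rule is $(\nabla(\theta w))^k(x)=\theta(x)(\nabla w)^k(x)+w(x+h\mathbf e_k)(\nabla\theta)^k(x)$. Hence in both settings

$$\int p\cdot\nabla(\theta w)=\int\theta\,p\cdot\nabla w+\langle[p,\theta],w\rangle,\qquad \|[p,\theta]\|\le\sqrt{d'}\operatorname{Lip}(\theta)\|p\|, \tag{3.1}$$

with $d'=1$ in the continuous and $d'=d$ in the discrete case.

A *cut-off* is a Lipschitz function $\theta:\Omega\to[0,1]$ with $\theta=0$ on $\Omega\setminus\Omega_1$ and $\theta=1$ on $\Omega\setminus\Omega_2$. We put $\theta_1=\theta$ and $\theta_2=1-\theta$. The *standard cut-off* is $\min\{1,\operatorname{dist}(\cdot,\Omega\setminus\Omega_1)/\delta\}$.

We split $J(u)=G(u)+j(u)(\Omega)$, where $G(u)=\alpha_2\|T_2u-g_2\|^2$ and $j(u)$ is the measure

$$j(u)=\big(f(\nabla u)+\alpha_1|T_1u-g_1|\big)\,dx+c\,|D^su| .$$

The gradient $G'$ is Lipschitz with constant $\Lambda=2\alpha_2\|T_2\|^2$. If $f$ is differentiable, we define the flux $p_v=\nabla f(\nabla v)$, which satisfies $|p_v|\le c$, and the Bregman distances

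$$B_f(z,v)=f(\nabla z)-f(\nabla v)-p_v\cdot(\nabla z-\nabla v),$$

$$B_G(z,v)=G(z)-G(v)-\langle G'(v),z-v\rangle .$$

The first is a nonnegative function on $\Omega$ and the second a nonnegative number. The standard cocoercivity inequality for convex functions gives

$$\|G'(z)-G'(v)\|^2\le2\Lambda B_G(z,v),\qquad |p_z-p_v|^2\le2L\,B_f(z,v), \tag{3.2}$$

the latter provided that $\nabla f$ is $L$-Lipschitz.

## 4. Properties of Subspace Correction Methods

### 4.1. A Convergence Estimate

In Sections 4.1 and 4.2 we assume

$(A_s)$ $\ f$ is differentiable, and $T_1$ is the multiplication by a bounded function.

This covers $\varphi(t)=\sqrt{1+t^2}-1$ and $\varphi(t)=\log\cosh t$, both with $L=1$, as well as the Huber function. The operator $T_2$ is arbitrary. In $BV$ the functional is still non-smooth and non-additive, because of the term $|D^su|$.

**Lemma 4.1.** *Let $v\in X$ minimize $J$ on $v+V_i$. Let $z\in X$, and let $\theta:\Omega\to[0,1]$ be Lipschitz with $\theta(z-v)\in V_i$. Then*

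$$\int\theta\,dj(v)+\int\theta B_f(z,v)\le\int\theta\,dj(z)+\big\langle[p_v,\theta]+\theta G'(v),\,z-v\big\rangle .$$

*Proof.* Put $w=\theta(z-v)$ and $v_t=v+tw$ for $0<t\le1$. Then

$$|D^sv_t|\le(1-t\theta)|D^sv|+t\theta|D^sz|,$$

$$|T_1v_t-g_1|\le(1-t\theta)|T_1v-g_1|+t\theta|T_1z-g_1| .$$

By dominated convergence and (3.1), the derivative of $\int f(\nabla v_t)$ at $t=0$ is

$$\int p_v\cdot\nabla w=\int\theta\big(f(\nabla z)-f(\nabla v)-B_f(z,v)\big)+\langle[p_v,\theta],z-v\rangle .$$

Insert these relations into $0\le(J(v_t)-J(v))/t$ and let $t\downarrow0$. ∎

**Proposition 4.2.** *Let $u,z\in X$, let $v_i$ minimize $J$ on $u+V_i$, and put $\Delta_i=J(u)-J(v_i)$. Then*

$$\int B_f(u,v_i)+B_G(u,v_i)\le\Delta_i . \tag{4.1}$$

*Moreover, for every cut-off $\theta$,*

$$J(u)-J(z)+B_G(z,u)+\sum_{i=1}^2B_G(u,v_i)+Q\le\Delta_1+\Delta_2+\langle\eta,z-u\rangle, \tag{4.2}$$

*where*

$$\eta=[p_{v_1}-p_{v_2},\theta]+\sum_{i=1}^2\theta_i\big(G'(v_i)-G'(u)\big),$$

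$$Q=\sum_{i=1}^2\int\big(\theta_iB_f(z,v_i)+(1-\theta_i)B_f(u,v_i)\big)\ge0 .$$

*Proof.* Inequality (4.1) is Lemma 4.1 with weight $1$ and comparison function $u$.

Next apply the lemma to $v_i$ twice: with weight $\theta_i$ and comparison function $z$, and with weight $1-\theta_i$ and comparison function $u$. The second choice is admissible because $u-v_i\in V_i$. Adding the four inequalities gives

$$\sum_ij(v_i)(\Omega)+Q\le j(z)(\Omega)+j(u)(\Omega)+\sum_i\langle G'(v_i),u-v_i\rangle+\langle G'(u)+\eta,z-u\rangle .$$

Now substitute $\langle G'(v_i),u-v_i\rangle=G(u)-G(v_i)-B_G(u,v_i)$ and $\langle G'(u),z-u\rangle=G(z)-G(u)-B_G(z,u)$. ∎

The residual $\eta$ takes the place of $\hat\eta$ in (1.1). It is defined at every iterate, and (4.1) forces it to tend to zero.

**Theorem 4.3.** *Assume $(A_s)$, and let $(u^{(n)})_n$ be generated by (2.3) or (2.4), in the continuous or in the discrete setting.*

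*(i) We have $e_n\to0$. Every weak $L^2$ accumulation point of $(u^{(n)})_n$ minimizes $J$.*

*(ii) Let $\nabla f$ be $L$-Lipschitz. Put $K=4(d'L/\delta^2+\Lambda)$ and $R=\sup\{\|u-u^*\|:J(u)\le J(u^{(0)})\}$. Then*

$$e_n\le\frac{2\big(2\sqrt{e_0}+R\sqrt{2K}\big)^2}{n}\qquad(n\ge1).$$

*(iii) If in addition $(A_\sigma)$ holds, then with $\kappa=2+K/(2\alpha_2\sigma)$,*

$$\alpha_2\sigma\|u^{(n+1)}-u^*\|^2\le e_{n+1}\le\kappa D_n,\qquad e_n\le(1+1/\kappa)^{-n}e_0 .$$

*Proof.* In step $n$ we apply Proposition 4.2 with the standard cut-off. For (2.3) we take $u=v_1=S_1u^{(n)}$ and $v_2=u^{(n+1)}$. For (2.4) we take $u=u^{(n)}$ and $v_i=S_iu^{(n)}$. In both cases $J(u^{(n+1)})\le J(u)\le J(u^{(n)})$ and $\Delta_1+\Delta_2\le2D_n$. Hence, for all $z\in X$,

$$J(u^{(n+1)})-J(z)\le2D_n+\|\eta\|\,\|z-u\|-B_G(z,u). \tag{4.3}$$

By (3.1) and (3.2),

$$\|\eta\|\le\sum_i\Big(\frac{\sqrt{d'}}{\delta}\|p_{v_i}-p_u\|+\sqrt{2\Lambda B_G(u,v_i)}\Big). \tag{4.4}$$

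(i) The derivative $\varphi'$ is continuous, monotone, bounded, and zero at the origin. Hence $\nabla f$ is uniformly continuous. Given $\varepsilon>0$, choose $t_\varepsilon>0$ such that $\nabla f$ varies by at most $\varepsilon/2$ over distances up to $t_\varepsilon$.

Consider a point at which $|p_u-p_{v_i}|\ge\varepsilon$. The nonnegative function $y\mapsto f(y)-f(\nabla v_i)-p_{v_i}\cdot(y-\nabla v_i)$ has gradient $p_u-p_{v_i}$ at $y=\nabla u$. A step of length $t_\varepsilon$ against this gradient lowers it by at least $\varepsilon t_\varepsilon/2$. So $B_f(u,v_i)\ge\varepsilon t_\varepsilon/2$ at that point.

By (4.1) and $D_n\to0$, the differences $p_u-p_{v_i}$ therefore tend to zero in measure. They are bounded, so they tend to zero in $L^2$. Thus $\|\eta\|\to0$, and (4.3) gives $e_{n+1}\le2D_n+R\|\eta\|\to0$. The second assertion follows from weak lower semicontinuity.

(ii) By (4.4), (3.2), (4.1), and the Cauchy–Schwarz inequality, $\|\eta\|^2\le K(\Delta_1+\Delta_2)$. Hence

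$$J(u^{(n+1)})-J(z)\le2D_n+\sqrt{2KD_n}\,\|z-u\|-B_G(z,u). \tag{4.5}$$

Take $z=u^*$. As $D_n\le e_0$, we get $e_{n+1}^2\le M(e_n-e_{n+1})$ with $M=(2\sqrt{e_0}+R\sqrt{2K})^2$. Let $e_{n+1}>0$. If $e_{n+1}\ge e_n/2$, this gives $1/e_{n+1}-1/e_n\ge1/(2M)$. Otherwise $1/e_{n+1}-1/e_n\ge1/e_0\ge1/(2M)$. Summation proves the claim.

(iii) Now $B_G(z,u)\ge\alpha_2\sigma\|z-u\|^2$, so the right-hand side of (4.5) is at most $\kappa D_n$. Together with (2.2) this yields both estimates. ∎

For fixed $\delta$, $\|T_2\|$, and $\sigma$, the constants $K$ and $\kappa$ do not depend on the mesh size. The derivation of (4.5) used only that $G$ is convex with a $\Lambda$-Lipschitz gradient. We rely on this in Section 4.3.

### 4.2. The Optimal Contraction Factor

For denoising, a better cut-off in (4.2) gives the exact worst-case rate.

**Theorem 4.4.** *In the continuous setting assume $(A_s)$, $T_2=I$, and $\alpha_2>0$, and let $\nabla f$ be $L$-Lipschitz. Put $\omega=\sqrt{2\alpha_2/L}$. Then the iterates of (2.3) satisfy*

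$$e_{n+1}\le\frac{e_n}{\cosh^4(\omega\delta)}\qquad(n\ge1).$$

*For any given $d$, $\alpha_2$, $L$, and $\delta$, no smaller factor is valid for all such problems.*

*Proof.* Let $u$ minimize $J$ on $u+V_2$, and let $v=S_1u$. We use (4.2) with $v_1=v$, $v_2=u$, $z=u^*$, and

$$\theta=\sqrt\lambda\,\tanh\big(\omega\min\{\delta,\operatorname{dist}(\cdot,\Omega\setminus\Omega_1)\}\big),\qquad\lambda=\coth^2(\omega\delta).$$

This is a cut-off, and $s:=|\nabla\theta|/\omega\le(\lambda-\theta^2)/\sqrt\lambda$. Put

$$\xi=|p_v-p_u|/\sqrt{2L},\qquad\zeta=\sqrt{\alpha_2}\,|v-u| .$$

We have $\theta|p_z-p_v|^2+(1-\theta)|p_z-p_u|^2\ge\theta(1-\theta)|p_v-p_u|^2$. So (3.2) gives $Q\ge\int(1-\theta^2)\xi^2$. Moreover,

$$\langle\eta,z-u\rangle-\alpha_2\|z-u\|^2\le\frac{\|\eta\|^2}{4\alpha_2}\le\int(s\xi+\theta\zeta)^2 .$$

Therefore (4.2) implies

$$J(v)-J(u^*)\le\int\big((s\xi+\theta\zeta)^2+\theta^2\xi^2-\xi^2-\zeta^2\big).$$

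By the Cauchy–Schwarz inequality and the bound on $s$,

$$(s\xi+\theta\zeta)^2\le\Big(\frac{s^2}{\lambda-\theta^2}+\frac{\theta^2}{\lambda}\Big)\big((\lambda-\theta^2)\xi^2+\lambda\zeta^2\big)\le(\lambda-\theta^2)\xi^2+\lambda\zeta^2 .$$

With (3.2) and (4.1) we conclude that

$$J(v)-J(u^*)\le(\lambda-1)\int(\xi^2+\zeta^2)\le\frac{J(u)-J(v)}{\sinh^2(\omega\delta)} .$$

Equivalently, $J(v)-J(u^*)\le\cosh^{-2}(\omega\delta)\,(J(u)-J(u^*))$. The same holds with the subdomains interchanged, which proves the estimate.

For optimality we use the classical linear one-dimensional model of the Schwarz method; cf. [8]. Let $\alpha_1=0$ and $g_2=0$. Let $\varphi(t)=Lt^2/2$ for $t\le1/L$ and $\varphi(t)=t-1/(2L)$ otherwise. For $a>0$ take

$$\Omega=(-a,\delta+a)\times(0,1)^{d-1},\qquad\Omega_1=\{x_1<\delta\},\qquad\Omega_2=\{x_1>0\},$$

and put $q=\cosh(\omega a)/\cosh(\omega(\delta+a))$. Define

$$u=\varepsilon\cosh(\omega(x_1+a))\ \text{ for }x_1\le0,\qquad u=\varepsilon q\cosh(\omega(\delta+a-x_1))\ \text{ for }x_1\ge0,$$

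with $\varepsilon>0$ so small that $L|u'|\le1$. On $\Omega_2$ we have $Lu''=2\alpha_2u$ and $u'(\delta+a)=0$. As in Example 2.1, this gives $S_2u=u$. In the same way $S_1u=q\,u(\delta-x_1)$ and $S_2S_1u=q^2u$. Starting from $u$ we thus have $e_{n+1}=q^4e_n$, and $q\to1/\cosh(\omega\delta)$ as $a\downarrow0$. ∎

### 4.3. A Modified Subspace Correction Method

We now drop $(A_s)$. In view of Example 2.1 the algorithms have to be changed, and we use the known device of variable smoothing; see, e.g., [2]. With $f^*$ the convex conjugate of $f$, let

$$f_\varepsilon(z)=\max_{|p|\le c}\Big\{p\cdot z-f^*(p)+\frac\varepsilon2(c^2-|p|^2)\Big\},\qquad m_\varepsilon(s)=\max_{|q|\le1}\Big\{qs+\frac\varepsilon2(1-q^2)\Big\}.$$

Up to additive constants these are the Moreau envelopes of $f$ and $|\cdot|$, so their gradients are $1/\varepsilon$-Lipschitz. Let $J_\varepsilon$ arise from $J$ by replacing $f$ by $f_\varepsilon$ and $|T_1u-g_1|$ by $m_\varepsilon(T_1u-g_1)$. With $C=|\Omega|(c^2+\alpha_1)/2$,

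$$J\le J_{\varepsilon'}\le J_\varepsilon\le J+C\varepsilon\qquad(0<\varepsilon'\le\varepsilon). \tag{4.6}$$

**Theorem 4.5.** *Let $J$ be any coercive functional (2.1), continuous or discrete. Obtain $u^{(n+1)}$ from $u^{(n)}$ by one step of (2.3) or (2.4) for $J_{\varepsilon_n}$.*

*(i) If $\varepsilon_n=(n+1)^{-1/2}$, then $J(u^{(n)})-J(u^*)=O(n^{-1/2})$.*

*(ii) If $(A_\sigma)$ holds and $\varepsilon_n=2A/(n+1)$ with $A=2(d'\delta^{-2}+\alpha_1\|T_1\|^2)/(\alpha_2\sigma)$, then*

$$\alpha_2\sigma\|u^{(n)}-u^*\|^2\le J(u^{(n)})-J(u^*)=O(1/n).$$

*Proof.* We count the smoothed $L^1$-term as part of $G$. Then (4.5) holds for $J_{\varepsilon_n}$ with

$$K=4(d'\delta^{-2}+\alpha_1\|T_1\|^2)/\varepsilon_n+8\alpha_2\|T_2\|^2 .$$

Put $a_n=J_{\varepsilon_n}(u^{(n)})-J(u^*)\ge J(u^{(n)})-J(u^*)$. By (4.6), the decrease of $J_{\varepsilon_n}$ in step $n$ is at most $a_n-a_{n+1}$. All iterates and intermediate points lie in the bounded set $\{J\le J_{\varepsilon_0}(u^{(0)})\}$.

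(i) Taking $z=u^*$ in (4.5), we find a constant $C_1$ with

$$a_{n+1}\le C\varepsilon_n+C_1\sqrt{(a_n-a_{n+1})/\varepsilon_n}\,.$$

Choose $M\ge a_0$ with $M/\sqrt2\ge C+C_1\sqrt M$. Suppose that $a_n\le M\varepsilon_n$ and $a_{n+1}>M\varepsilon_{n+1}$. Then $a_n-a_{n+1}\le M\varepsilon_n^3$, and so $a_{n+1}\le(C+C_1\sqrt M)\varepsilon_n\le M\varepsilon_{n+1}$, a contradiction. By induction, $a_n\le M\varepsilon_n$ for all $n$.

(ii) As in Theorem 4.3(iii), with $C_2=2+4\|T_2\|^2/\sigma$,

$$a_{n+1}\le\frac{2AC}{n+1}+\Big(C_2+\frac{n+1}2\Big)(a_n-a_{n+1}).$$

Let $M=\max\{16AC,(4C_2+1)a_0\}$. Then $a_n\le M/(n+1)$ for $n\le4C_2$. Suppose that $n+1\ge4C_2$, $a_n\le M/(n+1)$, and $a_{n+1}>M/(n+2)$. The recursion then gives $a_{n+1}\le(4AC+3M/4)/(n+2)\le M/(n+2)$, a contradiction. Hence $a_n\le M/(n+1)$ for all $n$, and (2.2) completes the proof. ∎

## 5. Application to Total Variation Denoising

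We return to the unmodified algorithms in the continuous setting. Throughout this section we assume

$(A_{TV})$ $\ \Omega$ is an open rectangular box, $2\le d\le7$, $\varphi(t)=t$, $T_1=T_2=I$, $\alpha_1\ge0$, $\alpha_2>0$, and $0\le g_1,g_2\le1$.

Initial guesses belong to $BV(\Omega)\cap L^\infty(\Omega)$. Now $u^*$ and $S_iu$ are unique. By truncation, $0\le u^*\le1$ and $\|S_iu\|_\infty\le\max\{1,\|u\|_\infty\}$. Inclusions and equalities of sets are understood up to null sets.

### 5.1. Level Sets and Facets

Let $\psi_t(x)$ and $\psi_t^-(x)$ be the right and left derivatives of $t\mapsto\alpha_1|t-g_1(x)|+\alpha_2(t-g_2(x))^2$. Then

$$\psi_s\ge\psi_s^-\ge\psi_t+2\alpha_2(s-t)\qquad(s>t). \tag{5.1}$$

In $L^1(\Omega)$ we have $\psi_s\to\psi_t$ as $s\downarrow t$, and $\psi_s\to\psi_t^-$ as $s\uparrow t$. With $P$ the perimeter relative to $\Omega$, put

$$\mathcal E_t(A)=P(A)+\int_A\psi_t\,dx,\qquad\mathcal E_t^-(A)=P(A)+\int_A\psi_t^-\,dx .$$

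A set $A$ of finite perimeter is *$(t,U)$-minimal* if it minimizes $\mathcal E_t$ among the sets that agree with $A$ outside $U$. The next lemma adapts the known level set formulation [3, 4] to subdomains.

**Lemma 5.1.** *Let $U\in\{\Omega_1,\Omega_2,\Omega\}$.*

*(i) If $A$ is $(s,U)$-minimal, $B$ is $(t,U)$-minimal, $s>t$, and $A\setminus B\subset U$, then $A\subset B$.*

*(ii) If a bounded $v\in X$ minimizes $J$ among the functions equal to $v$ outside $U$, then $\{v>t\}$ is $(t,U)$-minimal for a.e. $t$.*

*(iii) For bounded $u,u'\in X$ we have $\|S_iu-S_iu'\|_\infty\le\|u-u'\|_{L^\infty(\Omega\setminus\Omega_i)}$.*

*Proof.* (i) The sets $A\cap B$ and $A\cup B$ are competitors for $A$ and $B$, respectively. Submodularity of the perimeter and (5.1) give

$$\mathcal E_s(A\cap B)+\mathcal E_t(A\cup B)\le\mathcal E_s(A)+\mathcal E_t(B)-2\alpha_2(s-t)|A\setminus B| .$$

Hence $|A\setminus B|=0$.

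(ii) Let $R=\max\{1,\|v\|_\infty\}$. By the coarea formula, $J(w)$ equals $\int_{-R}^R\mathcal E_t(\{w>t\})\,dt$ plus a constant for all $|w|\le R$. For each $t$ with $P(\{v>t\})<\infty$ choose a $(t,U)$-minimal set $A_t$ that equals $\{v>t\}$ outside $U$. By (i) these sets decrease in $t$. They are empty for $t>R$ and equal to $\Omega$ for $t<-R$.

Define $w(x)=\sup\{t:x\in A_t\}$, with $t$ restricted to a countable dense set of such levels. Then $w=v$ outside $U$ and $\{w>t\}=A_t$ for a.e. $t$. Since $J(v)\le J(w)$, we get $\mathcal E_t(\{v>t\})=\mathcal E_t(A_t)$ for a.e. $t$.

(iii) Let $\varepsilon$ exceed the right-hand side. By (i) and (ii), $\{S_iu>t+\varepsilon\}\subset\{S_iu'>t\}$ for a.e. $t$. Hence $S_iu\le S_iu'+\varepsilon$, and the claim follows by symmetry. ∎

Let $\mathcal M_t$ be the family of global minimizers of $\mathcal E_t$. Theorem 5.6 will require the non-degeneracy condition

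$(N)$ $\ \alpha_1=0$, or $|\{g_1=t\}\cap\{u^*=t\}|=0$ for every $t$.

It holds, for instance, if $g_1$ takes no value on a set of positive measure.

**Lemma 5.2.** *The family $\mathcal M_t$ is compact in $L^1$ and closed under finite unions and intersections. It contains $\{u^*>t\}$, and each member $B$ satisfies $\{u^*>t\}\subset B\subset\{u^*\ge t\}$. Under $(N)$ it also contains $\{u^*\ge t\}$ and coincides with the family of minimizers of $\mathcal E_t^-$.*

*Proof.* The first sentence follows from compactness in $BV$, lower semicontinuity, and submodularity. By Lemma 5.1(ii), $\{u^*>s\}\in\mathcal M_s$ for a.e. $s$. Letting $s\downarrow t$ and $s\uparrow t$ shows that $\{u^*>t\}$ minimizes $\mathcal E_t$ and that $\{u^*\ge t\}$ minimizes $\mathcal E_t^-$. The comparison argument of Lemma 5.1(i), applied with the sets $\{u^*>s\}$, places every minimizer of $\mathcal E_t$ or $\mathcal E_t^-$ between these two sets. Under $(N)$ the two functionals differ by a constant on all sets in between. ∎

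**Definition 5.3.** A *facet* of $u^*$ at level $t$ is a set $C=B\setminus B'$, where $B'\subsetneq B$ belong to $\mathcal M_t$ and no member of $\mathcal M_t$ lies strictly between them.

A facet has positive measure and lies in $\{u^*=t\}$. Every $A\in\mathcal M_t$ either contains $C$ or is disjoint from it, because $B'\cup(A\cap B)\in\mathcal M_t$. Facets are the analogue of the components in the Picard–Queyranne description of all minimum cuts of a network [26].

The key geometric fact is that the hypothesis $A\setminus B\subset U$ in Lemma 5.1(i) can be traded for smallness of $A\setminus B$. Let

$$K_i=\{x\in\Omega:\operatorname{dist}(x,\Omega\setminus\Omega_i)\ge\delta/2\}.$$

Then $K_1\cup K_2=\Omega$, $\ \Omega\setminus\Omega_2\subset K_1$, and $\Omega\setminus\Omega_1\subset K_2$.

**Proposition 5.4.** *For all $R,\varepsilon>0$ there is $c_0>0$ with the following property. Let $|s|,|t|\le R$ and $s\ge t+\varepsilon$. If $A$ is $(s,\Omega_i)$-minimal, $B$ is $(t,\Omega_i)$-minimal, and $|A\setminus B|<c_0$, then $|(A\setminus B)\cap K_i|=0$.*

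The proof is given in Appendix A. The proposition is related to Mercier's strong comparison principle [19, Theorem 4], which excludes contact between nested sets of strictly ordered prescribed curvature. Here the sets are not assumed to be nested.

### 5.2. Uniform Convergence of the Iterates

**Theorem 5.5.** *Assume $(A_{TV})$ and let $u^{(0)}\in BV(\Omega)\cap L^\infty(\Omega)$. The whole sequence generated by (2.3) or (2.4) converges in $L^\infty(\Omega)$ to a fixed point $u^{(\infty)}$.*

*Proof.* Let $R=\max\{1,\|u^{(0)}\|_\infty\}$. All $u^{(n)}$ and $S_iu^{(n)}$ belong to the $L^1$-compact set

$$Y=\{v:\|v\|_\infty\le R,\ J(v)\le J(u^{(0)})\}.$$

Put $Y_i=\{v\in Y:S_iv=v\}$. For $0<\varepsilon<1$ take $c_0$ from Proposition 5.4 with $R+1$ in place of $R$.

Let $v,v'\in Y_i$ with $\|v-v'\|_{L^1}<\varepsilon c_0$. Then $\{v>t+\varepsilon\}\setminus\{v'>t\}$ has measure less than $c_0$. By Lemma 5.1(ii) and Proposition 5.4, this set is null in $K_i$ for a.e. $t\in[-R,R]$. Interchanging $v$ and $v'$, we obtain $|v-v'|\le\varepsilon$ on $K_i$. Consequently $Y_1$ is totally bounded in $L^\infty(\Omega\setminus\Omega_2)$, and $Y_2$ is totally bounded in $L^\infty(\Omega\setminus\Omega_1)$.

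For (2.3) we have $u^{(n+1)}\in S_2(Y_1)$, and this set is totally bounded in $L^\infty(\Omega)$ by Lemma 5.1(iii).

For (2.4) we have $u^{(n+1)}=\frac12(u^{(n)}+S_1u^{(n)})$ on $\Omega\setminus\Omega_2$. On this set all iterates thus lie in the convex hull of $Y_1\cup\{u^{(0)}\}$, which is totally bounded. By Lemma 5.1(iii), $(S_2u^{(n)})_n$ is totally bounded in $L^\infty(\Omega)$. The same holds for $(S_1u^{(n)})_n$, and hence for $(u^{(n)})_n$.

In both cases a subsequence converges uniformly to some $u^{(\infty)}\in Y$. By (2.2),

$$\alpha_2\|S_iu^{(n)}-u^{(n)}\|^2\le2D_n\to0\qquad(n\ge1).$$

Since $S_i$ is continuous in $L^\infty$, the limit $u^{(\infty)}$ is a fixed point. By Lemma 5.1(iii), $\|u^{(n)}-u^{(\infty)}\|_\infty$ is nonincreasing, so it tends to zero. ∎

### 5.3. Convergence to the Global Minimizer

**Theorem 5.6.** *Assume $(A_{TV})$, $(N)$, and $g_2\not\equiv0$. For either of the algorithms (2.3) and (2.4), the following are equivalent.*

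*(a) $u^{(\infty)}=u^*$ for every $u^{(0)}\in BV(\Omega)\cap L^\infty(\Omega)$.*

*(b) $u^{(\infty)}=u^*$ for $u^{(0)}=0$.*

*(c) Every facet of $u^*$ is contained in $\Omega_1$ or in $\Omega_2$.*

*Proof.* Clearly (a) implies (b).

*(c) implies (a).* By Theorem 5.5 it suffices to show that every bounded fixed point $u$ equals $u^*$. In the manner of the classical sweeping principle, we slide the global minimizers onto a level set of $u$.

For a.e. $\tau$ the set $A=\{u>\tau\}$ is $(\tau,\Omega_i)$-minimal for both $i$. Fix such a $\tau$ with $|A|>0$, let $t=\operatorname{ess\,inf}_Au^*$, and suppose that $t<\tau$. Since $K_1\cup K_2=\Omega$, Proposition 5.4 gives $c_0>0$ such that

$$|A\setminus B|=0\ \text{ or }\ |A\setminus B|\ge c_0\qquad\text{for all }B\in\mathcal M_s,\quad t\le s\le\tfrac12(t+\tau). \tag{5.2}$$

For $s>t$ the set $A\setminus\{u^*>s\}$ has positive measure. Applying (5.2) and letting $s\downarrow t$, we get $|A\setminus\{u^*>t\}|\ge c_0$.

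On the other hand, $A\subset\{u^*\ge t\}\in\mathcal M_t$. Let $B$ have the least measure among the members of $\mathcal M_t$ that contain $A$. By (5.2), the members of $\mathcal M_t$ properly contained in $B$ are exactly those $B'\subset B$ with $|A\setminus B'|\ge c_0$. They form a compact family, which contains $\{u^*>t\}$. Choose $B'$ of largest measure in this family.

Then $B\setminus B'$ is a facet. By (c), $A\setminus B'\subset B\setminus B'\subset\Omega_i$ for some $i$. Lemma 5.1(i) now gives $A\subset B'$, a contradiction.

Hence $u^*\ge\tau$ on $\{u>\tau\}$ for a.e. $\tau$, that is, $u\le u^*$. For the reverse inequality replace $u,u^*,g_i$ by $1-u,1-u^*,1-g_i$. This preserves $(A_{TV})$ and $(N)$. The new minimizers at level $1-t$ are the complements of the minimizers of $\mathcal E_t^-$, so by Lemma 5.2 the facets are unchanged. The argument above, which did not use $g_2\not\equiv0$, gives $u\ge u^*$.

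*(b) implies (c).* Suppose that $C=B\setminus B'$ is a facet at level $t$ with

$$\gamma:=\tfrac12\min_i|C\setminus\Omega_i|>0 .$$

For $s\le0$ we have $\psi_s^-\le0$ and $\psi_s^-\not\equiv0$, so $\Omega$ is the only minimizer of $\mathcal E_s^-$. Hence $t>0$.

For $\tau<t$ let $A_\tau$ minimize $\mathcal E_\tau$ subject to $|A\cap C|\le\gamma$. The set $B'$ is admissible. We claim that $A_\tau$ is $(\tau,\Omega_i)$-minimal for both $i$ if $\tau$ is close to $t$.

Otherwise there are an index $i$, levels $\tau_k\uparrow t$, and sets $A_k'$ equal to $A_{\tau_k}$ outside $\Omega_i$, such that

$$\mathcal E_{\tau_k}(A_k')<\mathcal E_{\tau_k}(A_{\tau_k})\le\mathcal E_{\tau_k}(B').$$

Then $A_k'$ violates the constraint, so $|A_k'\cap C|>\gamma$. Also $|C\setminus A_k'|\ge|C\setminus\Omega_i|-\gamma\ge\gamma$. The perimeters are bounded, so a subsequence converges in $L^1$ to a set $A'$ with $\mathcal E_t^-(A')\le\mathcal E_t^-(B')$. By Lemma 5.2, $A'\in\mathcal M_t$. But $A'$ neither contains $C$ nor is disjoint from it. This contradiction proves the claim.

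Fix such a $\tau\in(0,t)$. Let $v\in X$ be bounded with $v\le\tau$ outside $A_\tau$. For $s>\tau$ we have $\{S_iv>s\}\setminus A_\tau\subset\Omega_i$. By Lemma 5.1, $\{S_iv>s\}\subset A_\tau$ for a.e. $s>\tau$. Thus $S_iv\le\tau$ outside $A_\tau$.

This property is also preserved by averaging, and $u^{(0)}=0$ has it. Therefore $u^{(\infty)}\le\tau<t=u^*$ on $C\setminus A_\tau$, a set of measure at least $\gamma$. So (b) fails. ∎

**Remark 5.7.** Condition (c) holds if every set $\{u^*=t\}$ is the union of two possibly empty sets $Z_i\subset\Omega_i$ at positive distance. Indeed, for a facet $C=B\setminus B'$, locality of the perimeter gives

$$\sum_i\mathcal E_t\big(B'\cup(C\cap Z_i)\big)=\mathcal E_t(B')+\mathcal E_t(B).$$

So both sets on the left belong to $\mathcal M_t$, and $C$ lies in one $Z_i$.

**Example 5.8.** Let $\Omega=(0,1)^2$, $\alpha_1=0$, $g_2(x)=x_1$, and $a=\alpha_2^{-1/2}<\frac12$. Then $u^*=\min\{\max\{x_1,a\},1-a\}$. Indeed, $\int_0^{x_1}2\alpha_2(u^*-g_2)$ takes values in $[0,1]$, equals $1$ on $[a,1-a]$, and vanishes at both ends.

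Removing part of $\{x_1<a\}$ from $\Omega$ creates at least one boundary point on each affected horizontal line. It lowers the integral of $\psi_a$ along that line by at most $\alpha_2a^2=1$, with equality only if all of $(0,a)$ is removed. Horizontal boundaries cost additional perimeter. Hence $\mathcal M_a=\{\Omega,\{x_1>a\}\}$. By symmetry the facets are $\{x_1<a\}$ and $\{x_1>1-a\}$.

Now let $\Omega_1=\{x_k<\frac{1+\delta}2\}$ and $\Omega_2=\{x_k>\frac{1-\delta}2\}$ with $0<\delta<1$. For $k=1$ both algorithms converge uniformly to $u^*$ from every bounded initial guess, however small the overlap. For $k=2$ both fail from $u^{(0)}=0$, however large the overlap.

## 6. Conclusion

For two overlapping subdomains and a pointwise $L^1$-term, the algorithms of [10] converge to the global minimum for all data exactly when the integrand of the regularizer is differentiable. Jumps across interfaces do not prevent convergence, nor, under the assumptions of Theorem 4.3(iii), a linear rate. For TV denoising under the assumptions of Theorem 5.6, the only obstruction is a facet of the minimizer that lies in neither subdomain.

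Section 5 uses the coarea formula and the absence of singularities of almost minimal boundaries. It does not cover $d\ge8$, non-local operators, or the discrete isotropic total variation. In those cases Theorem 4.5 gives a convergent method, but we have no criterion for the unmodified iteration.

## Appendix A. Proof of Proposition 5.4

Call a set $E$ *almost minimal* with constant $H$ in a ball $O\subset\mathbb R^d$ if

$$P(E;O)\le P(F;O)+H|E\triangle F|\qquad\text{whenever }E\triangle F\Subset O .$$

We choose representatives whose boundary is the support of the perimeter measure. For $2\le d\le7$ the following facts are standard [18, Chapter 21, Proposition 22.6, Theorems 26.3, 26.6, and 28.1].

- (R1) In small balls centered on $\partial E$, both $E$ and its complement occupy a volume fraction that is bounded below by a positive constant. The constant and the admissible radii are uniform on compact subsets of $O$.
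- (R2) The set $\partial E\cap O$ is a $C^1$ hypersurface.
- (R3) Every sequence $E_k$ of such sets has a subsequence that converges in $L^1_{\rm loc}(O)$ to an almost minimal set $E$. Let $x\in\partial E\cap O$, and choose coordinates $(y,x_d)$ centered at $x$ in which the outer normal is $\mathbf e_d$. For every small $\rho$ and all large $k$ in the subsequence, $E_k$ coincides in the cylinder $\{|y|<\rho,\ |x_d|<\rho\}$ with the subgraph of a $1$-Lipschitz function with values in $(-\rho/2,\rho/2)$.

Suppose that the proposition is false. Then for some $i$ there are $s_k,t_k,A_k,B_k$ as in the statement with $|A_k\setminus B_k|\to0$, and points $x_k\in K_i$ of density one for $A_k\setminus B_k$. We may assume that $x_k\to x\in\overline\Omega$. Let $O$ be the open ball of radius $\delta/2$ about $x$, so that $O\cap\Omega\subset\Omega_i$. Let $H$ bound $|\psi_t|$ for $|t|\le R$, and put $m=2\alpha_2\varepsilon$.

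*Step 1: Reduction to graphs.* Extend the sets and the functions $\psi_t$ to $\mathbb R^d$ by repeated even reflection in the faces of $\Omega$. The folding map $\mathbb R^d\to\overline\Omega$ is $1$-Lipschitz and fixes $x$, so it maps $O$ into $O$.

A perturbation compactly contained in $O$ therefore restricts to an admissible perturbation in each reflected copy of $\Omega$. The reflected sets carry no perimeter on the mirror planes. Summing over the copies shows that $A_k$ and $B_k$ minimize $P+\int\psi_{s_k}$ and $P+\int\psi_{t_k}$, respectively, under such perturbations. In particular they are almost minimal in $O$.

By (R3) we may assume that $A_k\to A$ and $B_k\to B$, where $A\subset B$. By (R1) and the choice of $x_k$, every ball about $x$ meets both $A$ and the complement of $B$ in positive measure. Hence $x\in\partial A\cap\partial B$. By (R2) and the inclusion, the two outer normals at $x$ agree.

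By (R3), in a fixed small cylinder and for large $k$, the sets $A_k$ and $B_k$ are subgraphs of $1$-Lipschitz functions $a$ and $b$. We suppress the index $k$ and put

$$\zeta=(a-b)_+,\qquad I(r)=\int_{|y|<r}\zeta\,dy .$$

Then $I(\rho)\to0$ as $k\to\infty$. Since $x_k\to x$, we also have $I(\rho/2)>0$ for large $k$.

*Step 2: Exchanging the graphs.* Let $\rho/2\le r-\ell<r<\rho$. Let $\theta(y)$ equal $1$ for $|y|\le r-\ell$, equal $0$ for $|y|\ge r$, and equal $\sin^2\big(\pi(r-|y|)/(2\ell)\big)$ in between. Then

$$|\nabla\theta|^2=\frac{\pi^2}{\ell^2}\,\theta(1-\theta).$$

Compare $a$ with $\tilde a=a-\theta\zeta$, and $b$ with $\tilde b=b+\theta\zeta$. With $W(z)=\sqrt{1+|z|^2}$, minimality gives

$$0\le\int\Big(W(\nabla\tilde a)+W(\nabla\tilde b)-W(\nabla a)-W(\nabla b)-\int_{\tilde a}^{a}\psi_{s_k}\,dx_d+\int_b^{\tilde b}\psi_{t_k}\,dx_d\Big)dy . \tag{A.1}$$

The integrand vanishes a.e. where $\zeta=0$ or $|y|>r$. Where $\zeta>0$ and $|y|<r-\ell$, the graphs are exchanged, and by (5.1) the integrand is at most $-m\zeta$.

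On the rest of the annulus the two inner integrals contribute at most $2H\zeta$. To estimate the area terms there, put

$$z_1=(1-\theta)\nabla a+\theta\nabla b,\qquad z_2=\theta\nabla a+(1-\theta)\nabla b .$$

Then $\nabla\tilde a=z_1-\zeta\nabla\theta$, $\ \nabla\tilde b=z_2+\zeta\nabla\theta$, and $|z_1-z_2|\le|\nabla\zeta|$. We have $D^2W\le I$ everywhere and $D^2W\ge2^{-3/2}I$ on the unit ball. Therefore

$$W(\nabla\tilde a)+W(\nabla\tilde b)\le W(z_1)+W(z_2)+\zeta|\nabla\theta||\nabla\zeta|+\zeta^2|\nabla\theta|^2,$$

$$W(z_1)+W(z_2)\le W(\nabla a)+W(\nabla b)-2^{-3/2}\theta(1-\theta)|\nabla\zeta|^2 .$$

By Young's inequality and the formula for $|\nabla\theta|$, the area terms in (A.1) are at most $C\zeta^2/\ell^2$ with an absolute constant $C$.

Put $Z(r)=\sup_{|y|<r}\zeta$. If $\ell^2\ge Z(r)$, then (A.1) yields $mI(r-\ell)\le(2H+C)\big(I(r)-I(r-\ell)\big)$. That is,

$$I(r-\ell)\le q\,I(r),\qquad q=\frac{2H+C}{2H+C+m}<1 . \tag{A.2}$$

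*Step 3: An iteration of De Giorgi type.* The function $\zeta$ is $2$-Lipschitz on a ball in $\mathbb R^{d-1}$ and bounded by $\rho$. Hence $Z(r)\le C_dI(r)^{1/d}$ for $\rho/2\le r<\rho$, with $C_d$ depending only on $d$. Set

$$r_0=3\rho/4,\qquad\ell_j^2=C_d\big(q^jI(r_0)\big)^{1/d},\qquad r_{j+1}=r_j-\ell_j .$$

The sum of the $\ell_j$ is a fixed multiple of $I(r_0)^{1/(2d)}$. For large $k$ it is less than $\rho/4$, so that all $r_j>\rho/2$.

If $I(r_j)\le q^jI(r_0)$, then $Z(r_j)\le\ell_j^2$, and (A.2) gives $I(r_{j+1})\le q^{j+1}I(r_0)$. By induction, $I(\rho/2)\le q^jI(r_0)$ for every $j$. Hence $I(\rho/2)=0$, which contradicts Step 1. ∎
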